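\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{stmaryrd}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand\cM{{\mathcal M}}
\newcommand\cN{{\mathcal N}}
\newcommand\cS{{\mathcal S}}
\newcommand\cY{{\mathcal Y}}
\newcommand\Z{{\mathbb Z}}
\DeclareMathOperator{\E}{{\mathbb E}}
\newcommand{\CI}{\operatorname{CI}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\bl}{\mathbf{l}}
\renewcommand{\epsilon}{\varepsilon}

\title{The price of heteroscedasticity\\ in inference post region selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Inference post region selection provides confidence intervals for the average of a signal over a rectangle chosen from the data. We determine how much the critical value must grow when the noise level varies in space and each rectangle is standardized by its own standard deviation. The noise is independent, its standard deviation varies by a factor at most $\rho$, the dimension $d$ is fixed, and the mesh of the grid tends to zero first. For $d\geq2$ and rectangles with sides at least $\delta\leq1/2$, the smallest critical value valid for all variance profiles is $\sqrt{2d\log(\rho/\delta)}+o(1)$ as $\rho/\delta\to\infty$. Heteroscedasticity thus costs as much as dividing $\delta$ by $\rho$, against $\log(e\rho)$ in dimension one. One may instead require each rectangle to carry a share at least $v$ of the total variance. This removes the cost in dimension one. In dimension $d$, the worst profile still multiplies the critical value by a factor tending to $\sqrt d$ as $v\to0$. The lower bounds come from explicit two-valued profiles and, under Gaussian noise, hold for any confidence procedure in the minimax sense. The matching upper bounds rest on a covering lemma for boxes of small mass under a bounded density.
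\end{abstract}

MSC 62J15; 60G15, 62E20.

\section{Introduction}

When the target of a confidence interval is chosen after looking at the data, the usual coverage guarantee is lost. One remedy is to cover all candidate targets at once \cite{Berk13}. Bontemps, Bachoc and Neuvial \cite{BBN25} apply this principle to the averages of a signal over the rectangles of a $d$-dimensional grid whose relative side lengths are at least $\delta$. Their POSIR intervals assume i.i.d.\ noise with finite variance, and are calibrated by the largest standardized increment of a Brownian sheet. In dimension one, they suggest that homoscedasticity could be relaxed by adapting the time grid.

We ask how far this relaxation can go. Each rectangle can be standardized by its own standard deviation, which restores its marginal coverage. However, the variance profile also changes the correlations between rectangles, and hence the number of effectively different rectangles that a selection rule can try.

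For constant variance, the maximum over rectangles is well understood. Its first order is given in \cite{ADH05}, exact asymptotics in \cite{Kab11,SA16}, and a multiscale version in \cite{DS21}. Rectangles of volume $v$ behave like $1/v$ independent variables, up to logarithms. Walther \cite{Wal10} obtains the same behaviour for a Bernoulli scan under a non-uniform design, provided that the design has weakly dependent marginals. In dimension one, locally studentized statistics are used for heterogeneous noise in \cite{PSM17}.

For arbitrary underlying measures, Vapnik--Chervonenkis theory bounds such maxima up to constant factors \cite{Ale87}, which does not identify the cost of heteroscedasticity. It is also known that measures carried by diagonals can be extremal, for instance for the bivariate Kolmogorov--Smirnov statistic \cite{AB86}. The closest results are combinatorial: $n$ points determine $O(n^d)$ maximal empty boxes, and points placed on staircases attain this order \cite{NLH84,KRSV08}. Our example is a thickened version of these staircases, and the bound $v^{-d}$ in Theorem~\ref{thm:main} is an analogue for measures of the bound $O(n^d)$.

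Our main result is the worst-case critical value, up to an additive $o(1)$, as a joint function of the minimal side length $\delta$, the minimal share $v$ of the total variance, and the ratio $\rho$ between the extreme noise levels. For $d\geq2$ and $\delta,v\leq1/2$, the effective number of rectangles is
\[
  \min\left\{ (\rho/\delta)^d,\ \rho^{d-1}/v,\ v^{-d}\right\}.
\]
We also show that, for fixed $\rho$ and small $\delta$, keeping the homoscedastic critical value can raise the error level from $\alpha$ to $1-\exp(-c\alpha\rho^d)$, with $c=c(d)>0$. The difficult part is the exponent of $\rho$ in the upper bounds: rounding the $2d$ faces of a box to a sufficiently fine grid gives $\rho^{4d}$ in place of $\rho^d$. We instead recover the binary digits of each face from those of the other faces, in the spirit of the bounds for locally recoverable codes \cite{GHSY12}. The faces are treated in a random order, as in the proof of the Caro--Wei inequality \cite{AS16}.

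Section~\ref{sec:setting} describes the model and Section~\ref{sec:asymptotics} states the results. The example is built in Section~\ref{sec:example}, and the proofs follow in Section~\ref{sec:proofs}. Section~\ref{sec:dimone} treats dimension one, where the answer is different.

\section{Setting and notation} \label{sec:setting}

\subsection{Heteroscedastic observations}

For $\rho\geq1$, let $\Sigma_\rho$ be the set of Riemann integrable functions $\sigma:[0,1]^d\to[1,\rho]$, called profiles. We observe
\[
  Y_k=\mu_k+\sigma(k/n)\,\epsilon_k,\qquad k\in\llbracket1,n\rrbracket^d,
\]
where $\mu$ is arbitrary and the $\epsilon_k$ are i.i.d., centered, with variance $1$ and a law that does not depend on $n$. All our statistics are scale invariant, so the lower bound $1$ on $\sigma$ is only a normalization. The \emph{mass} of a set $A$ is $\nu(A)=\int_{A\cap[0,1]^d}\sigma^2$.

\subsection{Permitted regions}

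A box is a non-empty set $R=\prod_{j=1}^d(s_j,t_j]$. Fix $\delta,v\in[0,1/2]$, not both zero. A box $R\subset(0,1]^d$ is \emph{permitted} if
\[
  t_j-s_j\geq\delta\ \text{ for all } j,\qquad\text{and}\qquad \nu(R)\geq v\,\nu([0,1]^d).
\]
The case $v=0$ is the family of \cite{BBN25}. The case $\delta=0$ measures size by variance, which is what adapting the time grid does in dimension one. We write $\cM_n$ for the set of regions $I=\{k:k/n\in R\}$, where $R$ is permitted and has its vertices in $n^{-1}\Z^d$.

\subsection{Standardizing the confidence intervals}

Let $\mu_I$ and $\widehat\mu_I$ be the averages of $\mu$ and $Y$ over $I$, and let $V_I=\sum_{k\in I}\sigma(k/n)^2$. We consider
\begin{equation} \label{eq:CI}
  \CI_I=\left[\widehat\mu_I\pm K\,\widehat V_I^{1/2}/|I|\right],
\end{equation}
where either $\widehat V_I=V_I$ for all $I$, or $\widehat V_I=\sum_{k\in I}(Y_k-\widehat\mu_I)^2$ for all $I$.

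Let $W$ be a Gaussian white noise with intensity $\nu$, and set
\[
  X(A)=\frac{W(A)}{\sqrt{\nu(A)}},\qquad G_\sigma=\sup_{R\text{ permitted}}|X(R)|.
\]
For $\alpha\in(0,1)$, the object of this paper is
\[
  K^*(\delta,v,\rho)=\sup_{\sigma\in\Sigma_\rho}\ \inf\{u:\Pr(G_\sigma\leq u)\geq1-\alpha\}.
\]
The POSIR quantile of \cite{BBN25} is $K_{1-\alpha,\delta}=K^*(\delta,0,1)$.

Below, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We write $\bPhi$ for the standard normal tail function and set $1/0=\infty$.

\section{Asymptotics} \label{sec:asymptotics}

We first record why $K^*$ is the relevant constant. This statement uses only standard arguments.

\begin{prop} \label{prop:link}
Fix $d\geq1$, $\delta$, $v$, a profile $\sigma$ and $K>0$.
\begin{enumerate}[(a)]
\item The intervals \eqref{eq:CI} satisfy
\[
  \liminf_{n\to\infty}\ \inf_\mu\ \Pr\big(\forall I\in\cM_n,\ \mu_I\in\CI_I\big)\geq\Pr(G_\sigma<K).
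\]
For $\mu=0$, the upper limit of this coverage probability is at most $\Pr(G_\sigma\leq K)$.
\item Suppose that the noise is Gaussian. For any intervals $J_I$ computed from $Y$ and $\sigma$,
\begin{multline*}
  \limsup_{n\to\infty}\ \inf_\mu\ \Pr\Big(\forall I\in\cM_n,\ \mu_I\in J_I\text{ and }\operatorname{length}(J_I)\leq 2K V_I^{1/2}/|I|\Big)\\ \leq\Pr(G_\sigma\leq K).
\end{multline*}
\end{enumerate}
\end{prop}

So every $K>K^*$ gives asymptotically valid inference after any selection of permitted regions, for all $\sigma\in\Sigma_\rho$. No $K<K^*$ does, even if the profile is known and the intervals are recentered.

\begin{thm}[Worst-case critical value] \label{thm:main}
Let $d\geq2$ be fixed, let $\delta,v\in[0,1/2]$ be not both zero, and let $\rho\geq1$. Define
\[
  N=\min\left\{\Big(\frac\rho\delta\Big)^d,\ \frac{\rho^{d-1}}{v},\ \frac1{v^d}\right\},\qquad\Lambda=\log N.
\]
There is $C=C(d)$ such that, along any sequence of parameters with $N\to\infty$,
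\[
  \sup_{\sigma\in\Sigma_\rho}\Pr\big(G_\sigma^2>2\Lambda+C\log\Lambda\big)\to0,\qquad
  \inf_{\sigma\in\Sigma_\rho}\Pr\big(G_\sigma^2\leq2\Lambda-C\log\Lambda\big)\to0.
\]
In particular, for fixed $\alpha$,
\[
  K^*(\delta,v,\rho)=\sqrt{2\log N}+O\left(\frac{\log\log N}{\sqrt{\log N}}\right).
\]
\end{thm}

Comparing with the case $\rho=1$ of the same theorem gives the following.

\begin{corol} \label{corol:compare}
Let $d\geq2$ and $\alpha$ be fixed.
\begin{enumerate}[(a)]
\item If $\delta\in(0,1/2]$ and $\rho/\delta\to\infty$, then $K^*(\delta,0,\rho)-K_{1-\alpha,\delta/\rho}\to0$.
\item If $v\to0$, then, uniformly in $\rho\geq1$,
\[
  \frac{K^*(0,v,\rho)^2}{K^*(0,v,1)^2}=1+(d-1)\min\left\{\frac{\log\rho}{\log(1/v)},1\right\}+o(1).
\]
\end{enumerate}
\end{corol}

By (b), measuring size by variance yields a critical value that is valid for all profiles, but it is asymptotically $\sqrt d$ times the homoscedastic one.

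For bounded $\rho$, the effect of the profile is hidden in the remainder of Theorem~\ref{thm:main}. It is still visible on the error level, as the next bounds show. They match up to a factor that does not depend on $\delta$.

\begin{thm}[Tail bounds] \label{thm:tail}
Let $d\geq2$, $v=0$, $\delta\in(0,1/2]$ and $\rho\geq1$. Set $\psi(u)=\delta^{-d}u^{4d-1}e^{-u^2/2}$.
\begin{enumerate}[(a)]
\item For all $\sigma\in\Sigma_\rho$ and $u\geq1$, we have $\Pr(G_\sigma\geq u)\leq C\rho^d\log^C(e\rho)\,\psi(u)$.
\item There is $\sigma\in\Sigma_\rho$, taking at most two values, such that $\Pr(G_\sigma\leq u)\leq\exp\big(-c\rho^d\psi(u)\big)$ for all $u\geq C\sqrt{\log(e\rho)}$.
\end{enumerate}
\end{thm}

\begin{corol}[Error level of the homoscedastic quantile] \label{corol:level}
Let $d\geq2$, $v=0$, $\alpha\in(0,1/2]$ and $\rho\geq1$. For all $\delta$ small enough, depending on $d$ and $\rho$,
\[
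  1-e^{-c\alpha\rho^d}\leq\sup_{\sigma\in\Sigma_\rho}\Pr\big(G_\sigma>K_{1-\alpha,\delta}\big)\leq C\alpha\rho^d\log^C(e\rho).
\]
\end{corol}

\section{An asymptotically least favourable profile} \label{sec:example}

Let $d\geq2$, let $m\geq1$ be an integer and let $h=1/(4m)$. Axes are numbered modulo $d$. For an axis $j$ and $l\in\llbracket1,m\rrbracket$, the \emph{rod} $A_{j,l}$ is the set of points $p$ such that
\[
  p_j\in\big(\tfrac34+(l-1)h,\ \tfrac34+lh\big],\qquad p_{j+1}\in\big((l-1)h,\ lh\big],
\]
and whose other coordinates lie in $(\frac14,\frac34]$. The $dm$ rods are disjoint, since $p_j$ is the only coordinate above $\frac34$ on $A_{j,l}$. For $d=2$ they form two parallel diagonal strings of small squares.

Given $s\geq1$, let the profile equal $s$ on the rods and $1$ elsewhere. Each rod has mass
\begin{equation} \label{eq:rodmass}
  w=2^{-d-2}s^2/m^2,
\end{equation}
and the rest of the cube has mass at most $1$.

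Let $\cS=\llbracket1,d\rrbracket\times\{-,+\}$ index the $2d$ faces of a box. For $\bl\in\llbracket1,m\rrbracket^d$ and $\theta\in[0,1/2]^{\cS}$, define
\[
  R_{\bl,\theta}=\prod_{j=1}^d\Big((l_{j-1}-1+\theta_{j,-})h,\ \tfrac34+(l_j-\theta_{j,+})h\Big].
\]

\begin{lem} \label{lem:rods}
The box $R_{\bl,\theta}$ contains $(\frac14,\frac34]^d$. For each $j$, it contains a fraction $(1-\theta_{j,+})(1-\theta_{j+1,-})$ of the rod $A_{j,l_j}$. It meets no other rod.
\end{lem}

\begin{proof}
All lower endpoints are at most $mh=\frac14$ and all upper endpoints are at least $\frac34$. The box meets $A_{j,l}$ along axis $j$ only if $l\leq l_j$, and along axis $j+1$ only if $l\geq l_j$. For $l=l_j$, the fractions retained along these two axes are $1-\theta_{j,+}$ and $1-\theta_{j+1,-}$.
\end{proof}

A large box can therefore choose one rod from each of the $d$ strings, and these choices do not constrain each other. This gives $m^d$ different boxes from only $dm$ rods.

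Finally, for an integer $q\geq1$, we cut $(0,1]^d$ into $q^d$ equal cubes and place a reduced copy of this profile in each. We call the result $\sigma_{m,s,q}$. The cubes carry independent copies of the field $X$, and the copies of $R_{\bl,\theta}$ have sides at least $1/(2q)$.

\section{Proofs} \label{sec:proofs}

We use the following Gaussian tail bound, from \cite[Theorem 2.4]{Tal94}; see also \cite[Proposition A.2.7]{VW96}.

\begin{thm}[Talagrand] \label{thm:talagrand}
Let $(X_t)$ be a separable centered Gaussian process with unit variances. Suppose that, for some $H>1$, $D>0$ and all $r\in(0,1)$, its index set is covered by at most $(H/r)^D$ balls of radius $r$ for the distance $\|X_t-X_{t'}\|_{L^2}$. Then, with a universal constant $C_0$ and for $u\geq1+\sqrt D$,
\[
  \Pr\big(\sup_tX_t\geq u\big)\leq\big(C_0Hu/\sqrt D\big)^D\,\bPhi(u).
\]
\end{thm}

The correlation of $X(A)$ and $X(A')$ is $\varrho=\nu(A\cap A')/\sqrt{\nu(A)\nu(A')}$. It is at most $\sqrt{\nu(A\cap A')/\nu(A)}$ and at least $2\nu(A\cap A')/(\nu(A)+\nu(A'))$. Hence
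\begin{equation} \label{eq:corr}
  \frac{\nu(A\setminus A')}{2\nu(A)}\leq1-\varrho=\frac12\E\big(X(A)-X(A')\big)^2\leq\frac{\nu(A\triangle A')}{\nu(A)+\nu(A')}.
\end{equation}

\subsection{Covering the boxes of small mass}

For $x\in[0,1]^{\cS}$, let $B_x=\prod_{j=1}^d(-x_{j,-},x_{j,+}]$. A slab is a set obtained by restricting one coordinate to an interval, whose length is the thickness of the slab. The next lemma is the core of the upper bounds.

\begin{lem} \label{lem:cover}
Let $\lambda$ be a measure on $(-1,1]^d$ with total mass $T\geq1/2$ and density at most $\kappa$, where $\kappa\geq1$. Let $L\geq1$ be an integer such that every slab of thickness $2^{-L}$ has $\lambda$-measure at most $1$. Then there is a family of at most
\[
  CL^C\min\big\{\kappa^{d/2},\ T\kappa^{(d-1)/2},\ T^d\big\}
\]
boxes, each of $\lambda$-measure at most $CL^{d+1}$, such that every $B_x$ with $x\in[0,1)^{\cS}$ and $\lambda(B_x)\leq1$ is contained in one of them.
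\end{lem}

\begin{proof}
\emph{Step 1: dyadic cells.} For $t\in[0,1)$ and an integer $a\geq0$, let $t[a]=2^{-a}\lfloor2^at\rfloor$ be $t$ truncated to $a$ binary digits. For vectors, we write $y[a]=(y_i[a_i])_{i\in\cS}$ and $|a|=\sum_ia_i$, and inequalities are coordinatewise.

A \emph{type} is a vector $a\in\llbracket0,L\rrbracket^{\cS}$ such that, for each $j$, exactly one of $a_{j,-}$ and $a_{j,+}$ is non-zero. There are $(2L)^d$ types. For $y\in[0,1)^{\cS}$, the \emph{cell} $\Gamma_a(y)$ is the product over $j$ of the intervals
\[
  \begin{cases}
  \big(y_i[a_i-1],\ y_i[a_i]\big] & \text{if } a_i>0 \text{ for } i=(j,+),\\
  \big(-y_i[a_i],\ -y_i[a_i-1]\big] & \text{if } a_i>0\text{ for } i=(j,-).
  \end{cases}
\]
The cells of $y$, some of which are empty, partition $B_{y[L]}$. The cell $\Gamma_a(y)$ depends only on $a$ and $y[a]$. If it is non-empty, it has volume $2^{-|a|}$ and determines $y[a]$. Distinct cells of the same type are disjoint.

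Call a cell \emph{heavy} if its measure is at least $1$. Let $b_i(y)$ be the largest value of $a_i$ over the heavy cells $\Gamma_a(y)$, with $b(y)=0$ if there is none. All heavy cells of $y$ lie in $B_{y[b(y)]}$, and $B_y\setminus B_{y[L]}$ is covered by $2d$ slabs of thickness $2^{-L}$. With $\beta=(2L)^d+2d+1$, we obtain
\begin{equation} \label{eq:inner}
  \lambda(B_y)<\lambda\big(B_{y[b(y)]}\big)+\beta.
\end{equation}

\emph{Step 2: the covering boxes.} Let $M=1+(2dL+1)\beta\leq CL^{d+1}$, and let $x$ satisfy $\lambda(B_x)\leq1$. Among the $y\in[0,1)^{\cS}$ such that
\begin{equation} \label{eq:candidate}
  y\geq x\qquad\text{and}\qquad\lambda(B_y)\leq1+\beta|b(y)|,
\end{equation}
which include $x$, choose one that maximizes $|b(y)|$. Put $b=b(y)$ and $y^+=(y_i[b_i]+2^{-b_i})_{i\in\cS}$. We claim that $\lambda(B_{y^+})\leq\lambda(B_y)+\beta$.

Otherwise, by continuity, some point $z\neq y^+$ of the segment from $y$ to $y^+$ satisfies $\lambda(B_z)=\lambda(B_y)+\beta$. Since $z[b]=y[b]$, every heavy cell of $y$ is a cell of $z$, so $b(z)\geq b$. Equality would contradict \eqref{eq:inner} at $z$. Thus $|b(z)|\geq|b|+1$ and $z$ satisfies \eqref{eq:candidate}, which contradicts the choice of $y$.

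Hence $B_x\subset B_{y^+}$ and $\lambda(B_{y^+})\leq M$. The box $B_{y^+}$ is determined by the pair $(b,y[b])$. It remains to count these pairs over all $y$ with $\lambda(B_y)\leq M$.

\emph{Step 3: three facts.} The case $b=0$ gives one pair. Otherwise, for each face $g\in\cS$, choose a heavy cell of $y$ whose type $a^g$ satisfies $a^g_g=b_g$. Then
\begin{equation} \label{eq:array}
  a^g_i\leq a^i_i=b_i\qquad\text{for all }g,i\in\cS.
\end{equation}
There are at most $(2L)^{2d^2}$ arrays $(a^g)_{g\in\cS}$, and the array determines $b$. Fix an array that occurs. Let $\cY$ be the set of $y$ with $\lambda(B_y)\leq M$ for which all the cells $\Gamma_{a^g}(y)$ are heavy. For each $g$, the following holds as $y$ ranges over $\cY$.
\begin{enumerate}[(F1)]
\item The vector $y[a^g]$ takes at most $T$ values.
\item We have $|a^g|\leq\log_2\kappa$.
\item For any face $i$, once $y_{i'}[a^g_{i'}]$ is given for all $i'\neq i$, the number $y_i[a^g_i]$ takes at most $M$ values.
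\end{enumerate}
Fact (F1) holds because heavy cells of one type are disjoint, and (F2) because $1\leq\kappa2^{-|a^g|}$. Fact (F3) is trivial if $a^g_i=0$. If $a^g_i>0$, the possible values give disjoint heavy cells, which lie on the same side of the origin along the axis of $i$ and have the same projections on the other axes. If $y\in\cY$ realizes the largest value, then $B_y$ contains all these cells. So there are at most $M$ of them.

We now bound the number of values of $y[b]$, $y\in\cY$, in three ways.

\emph{Step 4: the bound $\kappa^{d/2}$.} Given a total order $\prec$ on $\cS$, let $e_i=\max\{a^g_i:g\prec i\}$, with $\max\emptyset=0$. First specify $y[e]$, in at most $2^{|e|}$ ways. Then specify the numbers $y_g[b_g]$ in increasing order of $g$. When we reach $g$, we know $b_i\geq a^g_i$ digits of $y_i$ for $i\prec g$, and $e_i\geq a^g_i$ digits for $i\succ g$. By (F3), at most $M$ values of $y_g[b_g]$ are possible. Therefore $y[b]$ takes at most $2^{|e|}M^{2d}$ values.

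Choose the order uniformly at random. For $i\in\cS$ and $1\leq t\leq b_i$, let
\[
  U_{i,t}=\{g\in\cS:a^g_i\geq t\},\qquad n_{i,t}=|U_{i,t}|.
\]
This set contains $i$. We have $e_i\geq t$ exactly when $i$ is not its first element, which has probability $1-1/n_{i,t}\leq n_{i,t}/4$. By \eqref{eq:array} and (F2),
\begin{equation} \label{eq:random}
  \E|e|\leq\frac14\sum_{i\in\cS}\sum_{t=1}^{b_i}n_{i,t}=\frac14\sum_{g\in\cS}|a^g|\leq\frac d2\log_2\kappa.
\end{equation}
Some order thus gives at most $\kappa^{d/2}M^{2d}$ values.

\emph{Step 5: the bound $T\kappa^{(d-1)/2}$.} Let $f$ be the first face in the order. We begin by specifying $y[a^f]$, in at most $T$ ways by (F1). Only $\sum_i(e_i-a^f_i)_+$ digits of $y[e]$ are then missing, after which we proceed as in Step 4. The event $a^f_i<t\leq e_i$ means that $f\notin U_{i,t}$ and that $i$ is not first in $U_{i,t}$. Its probability is
\[
  \Big(1-\frac{n_{i,t}}{2d}\Big)\Big(1-\frac1{n_{i,t}}\Big)\leq\Big(1-\frac1d\Big)\frac{n_{i,t}}4,
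\]
as one sees by separating the cases $n_{i,t}=1$ and $n_{i,t}\geq2$. As in \eqref{eq:random}, the expected number of missing digits is at most $\frac{d-1}2\log_2\kappa$. Some order thus gives at most $T\kappa^{(d-1)/2}M^{2d}$ values.

\emph{Step 6: the bound $T^d$.} For $g\in U\subset\cS$, say that $g$ owns the face $i$ in $U$ if $a^g_i>a^{g'}_i$ for all other $g'\in U$. Each of the $2d$ faces has at most one owner. So if $|U|>d$, some $g\in U$ owns at most one face. Starting from $U=\cS$, remove such elements one at a time until $d$ remain. Specify $y[a^g]$ for these $d$ elements, in at most $T^d$ ways. Then restore the others in reverse order. Each of them requires new digits for at most one face, which by (F3) leaves at most $M$ possibilities. This gives at most $T^dM^d$ values.

Taking the best of the three bounds and summing over the arrays proves the lemma.
\end{proof}

\subsection{Upper bounds}

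\begin{lem} \label{lem:tail}
Let $d\geq1$ and $M\geq1$. Suppose that there are $\cN$ pairs $(B,\tau)$, with $B$ a box and $\nu(B)\leq M\tau$, such that each permitted box $R$ satisfies $R\subset B$ and $\nu(R)>\tau/2$ for one of them. Then, for $u\geq1$,
\[
  \Pr(G_\sigma\geq u)\leq C\cN M^{2d}u^{4d-1}e^{-u^2/2}.
\]
\end{lem}

\begin{proof}
Let $r\in(0,1)$ and $J=\lceil5dM/r^2\rceil$. Along each axis, cut $B$ into $J$ slabs of equal mass. Group the boxes assigned to $(B,\tau)$ according to the slabs in which their $2d$ faces lie. There are at most $J^{2d}$ groups. Two boxes of one group satisfy $\nu(R\triangle R')\leq2dM\tau/J$, so \eqref{eq:corr} gives $\E(X(R)-X(R'))^2\leq4dM/J<r^2$. We can thus apply Theorem~\ref{thm:talagrand} to $X$ and $-X$, with $D=4d$ and $H^D=\cN(6dM)^{2d}$. For $1\leq u\leq1+\sqrt D$, it suffices to enlarge $C$.
\end{proof}

We sort the permitted boxes $R=\prod_j(s_j,t_j]$ into classes. Let $h_j\leq1$ be the power of two with $h_j\leq t_j-s_j<2h_j$, and choose $o_j\in h_j\Z\cap[s_j,t_j]$. The \emph{frame} of $R$ is
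\[
  Q=\prod_{j=1}^d(o_j-2h_j,\ o_j+2h_j],
\]
and $(h_j)_j$ is its \emph{shape}. Let $\tau$ be the power of two with $\tau/2<\nu(R)\leq\tau$. The \emph{class} of $R$ is the pair $(Q,\tau)$. We have
\begin{equation} \label{eq:massrange}
  \prod_jh_j\leq\nu(R)\leq2^d\rho^2\prod_jh_j.
\end{equation}
If $\delta>0$, there are at most $8/\delta$ choices of $(h_j,o_j)$ on each axis, because $h_j>\delta/2$. With \eqref{eq:massrange}, this shows that
\begin{equation} \label{eq:classes}
  \text{the number of classes is at most } C\delta^{-d}\log(e\rho).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a) and of the upper bound in Theorem~\ref{thm:main}]
Fix a non-empty class $(Q,\tau)$. Map $Q$ onto $(-1,1]^d$ by translating and rescaling each axis, and let $\lambda$ be the image of the restriction of $\nu/\tau$ to $Q$. The boxes of the class become boxes $B_x$ with $x\in[0,1)^{\cS}$ and $\lambda(B_x)\leq1$. The total mass is $T=\nu(Q)/\tau\geq1/2$. By \eqref{eq:massrange}, the density of $\lambda$ is at most $\kappa=2^d\rho^2$. So Lemma~\ref{lem:cover} applies with $L=\lceil\log_2(2^{d-1}\kappa)\rceil\leq C\log(e\rho)$. We map its boxes back, collect them over all classes, and apply Lemma~\ref{lem:tail} with $M=CL^{d+1}$. This gives
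\begin{equation} \label{eq:generaltail}
  \Pr(G_\sigma\geq u)\leq CF\,u^{4d-1}e^{-u^2/2},\qquad u\geq1,
\end{equation}
for three choices of $F$.

\emph{First choice, for $\delta>0$.} The bound $\kappa^{d/2}$ and \eqref{eq:classes} give $F=(\rho/\delta)^d\log^C(e\rho)$. This is Theorem~\ref{thm:tail}(a).

\emph{Second choice, for $v>0$.} A point lies in at most $4^d$ frames of a given shape, and $\tau$ is a power of two with $\tau\geq v\,\nu([0,1]^d)$. Hence
\begin{equation} \label{eq:sumT}
  \sum_{\text{classes of a given shape}}T\leq2\cdot4^d/v.
\end{equation}
A permitted box has volume at least $v/\rho^2$, so all its sides are at least $v/\rho^2$, and there are at most $C\log^d(e\rho/v)$ shapes. The bound $T\kappa^{(d-1)/2}$ gives $F=(\rho^{d-1}/v)\log^C(e\rho/v)$.

\emph{Third choice, for $v>0$.} Here we first normalize $\nu$ to a probability and transform each coordinate by its marginal distribution function. These maps are increasing and bi-Lipschitz. They send boxes to boxes, and $\nu$ to a measure with bounded density and uniform marginals. We form the classes after this transformation. The images of permitted boxes have sides at least $v$, so there are at most $C\log^d(e/v)$ shapes, and \eqref{eq:sumT} still holds. A slab of thickness $2^{-L}$ now has $\lambda$-measure at most $2^{1-L}/v$, so we may take $L=\lceil\log_2(2/v)\rceil$. The bound $T^d$ does not involve $\kappa$, and $\sum T^d\leq(\sum T)^d$. This gives $F=v^{-d}\log^C(e/v)$.

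For the choice corresponding to the minimum in $N$, and for $N$ large, we have $F\leq CN\Lambda^C$; in the second case this uses $d\geq2$. Taking $u^2=2\Lambda+C'\log\Lambda$ in \eqref{eq:generaltail}, with $C'=C'(d)$ large enough, concludes the proof.
\end{proof}

\subsection{Lower bounds}

\begin{lem} \label{lem:max}
Let $d\geq1$ be fixed, and let $Z_{t,j,l}$ be independent standard normal variables, for $t\in\llbracket1,q^d\rrbracket$, $j\in\llbracket1,d\rrbracket$ and $l\in\llbracket1,m\rrbracket$. As $mq\to\infty$, with probability tending to one,
\[
  \max_t\frac1{\sqrt d}\sum_{j=1}^d\max_lZ_{t,j,l}\geq\sqrt{2d\log(mq)-2d\log\log(mq)}.
\]
\end{lem}

\begin{proof}
Let $u=\sqrt{2\log(mq)-2\log\log(mq)}$, so that $\gamma=mq\bPhi(u)\to\infty$. Each inner maximum exceeds $u$ with probability at least $p=1-e^{-\gamma/q}$. The inequality thus fails with probability at most $(1-p^d)^{q^d}$. If $q\leq\sqrt\gamma$, this is at most $de^{-\sqrt\gamma}$. If $q>\sqrt\gamma$, it is at most $\exp(-(qp)^d)$, and $qp\geq\sqrt\gamma(1-e^{-\sqrt\gamma})$ because $x\mapsto x(1-e^{-\gamma/x})$ is increasing.
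\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $c_d=2^{1+d/2}$ and assume that $N$ is large.

Suppose first that $\rho<c_d\Lambda$. Take $\sigma=1$ and $q=\lfloor\min\{1/\delta,v^{-1/d}\}\rfloor$. The $q^d$ cubes of side $1/q$ are disjoint and permitted, and $q^d\geq cN/\rho^d\geq cN/\Lambda^d$. The result follows from Lemma~\ref{lem:max} with $d=m=1$, applied to these independent variables.

Suppose now that $\rho\geq c_d\Lambda$. Take $\sigma=\sigma_{m,s,q}$ with
\[
  m=\left\lfloor\min\Big\{\frac\rho{c_d\Lambda},\frac1{2v}\Big\}\right\rfloor,\qquad
  s=c_dm\Lambda,\qquad
  q=\left\lfloor\min\Big\{\frac1{2\delta},\frac1{(2mv)^{1/d}}\Big\}\right\rfloor.
\]
Then $m,q\geq1$ and $1\leq s\leq\rho$, and \eqref{eq:rodmass} gives $w=\Lambda^2$. Each copy of $R_{\bl,0}$ is permitted: its sides are at least $1/(2q)\geq\delta$, and its share of the total mass is at least
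\[
  \frac{dw}{q^d(dmw+1)}\geq\frac1{2mq^d}\geq v.
\]
The number of these boxes is $(mq)^d$. It is at most $N$, because $m\leq\min\{\rho,1/v\}$, $q\leq1/\delta$ and $mq^d\leq1/v$. On the other hand, $m\geq c\min\{\rho,1/v\}/\Lambda$, so
\[
  (mq)^d\geq c\min\big\{(m/\delta)^d,\ m^{d-1}/v\big\}\geq cN/\Lambda^d.
\]

For such a box $R$, let $A_R$ be the union of the $d$ rods that it contains. The standardized noises of the rods are independent, and $X(A_R)$ is the sum of $d$ of them divided by $\sqrt d$. By Lemmas~\ref{lem:rods} and~\ref{lem:max}, with probability tending to one,
\[
  \max_RX(A_R)\geq\sqrt{2\Lambda-C\log\Lambda}.
\]
Moreover $\nu(R\setminus A_R)\leq\nu(A_R)/\Lambda^2$. By \eqref{eq:corr}, each $X(R)-X(A_R)$ has variance at most $\Lambda^{-2}$. Therefore
\begin{equation} \label{eq:background}
  \E\max_R|X(R)-X(A_R)|\leq\Lambda^{-1}\sqrt{2\log(2N)}\leq C\Lambda^{-1/2}.
\end{equation}
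By Markov's inequality, this maximum is at most $\Lambda^{-1/2}\log\Lambda$ with probability tending to one. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(b)]
We use the double sum method \cite{Pic69}. Take $\sigma=\sigma_{m,s,q}$ with $m=s=\lfloor\rho\rfloor$ and $q=\lfloor1/(2\delta)\rfloor$, so that $w=2^{-d-2}$. All copies of the boxes $R_{\bl,\theta}$ are permitted. We work in one of the $q^d$ cubes, rescaled to $(0,1]^d$, where these boxes have mass at most $1+dw\leq2$.

Let $\varrho$ be the correlation of $X(R_{\bl,\theta})$ and $X(R_{\bl',\theta'})$. We bound it with Lemma~\ref{lem:rods} and \eqref{eq:corr}. If $\bl\neq\bl'$, the first box contains at least a quarter of a rod that the second one misses, so $1-\varrho\geq w/16$. If $\bl=\bl'$ and $\theta_i<\theta'_i$, the difference of the two boxes contains at least a fraction $(\theta'_i-\theta_i)/2$ of a rod. By symmetry, $1-\varrho\geq w\|\theta-\theta'\|_\infty/8$ in this case.

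The function $\bPhi(x)e^{x^2/2}$ decreases on $[0,\infty)$. So standard normal variables $Z,Z'$ that are jointly Gaussian with correlation $\varrho\geq0$ satisfy
\[
  \Pr(Z>u,Z'>u)\leq\bPhi\Big(u\sqrt{2/(1+\varrho)}\Big)\leq\bPhi(u)\,e^{-u^2(1-\varrho)/4}.
\]
Restrict $\theta$ to the grid $(\gamma/u^2)\Z^{2d}$, with $\gamma\geq1$. The number $n_0$ of values of $\theta$ lies between $(u^2/(2\gamma))^{2d}$ and $(u^2+1)^{2d}$. For a given box, the sum of $e^{-u^2(1-\varrho)/4}$ over all the other boxes is at most
\[
  \sum_{z\in\Z^{2d}\setminus\{0\}}e^{-\gamma w\|z\|_\infty/32}+m^d(u^2+1)^{2d}e^{-wu^2/64}.
\]
We fix $\gamma=\gamma(d)$ so that the first term is at most $1/4$. The second term is at most $1/4$ when $u\geq C\sqrt{\log(e\rho)}$. By Bonferroni's inequality, one of the boxes then has $X>u$ with probability at least
\[
  \tfrac12m^dn_0\bPhi(u)\geq c\rho^du^{4d-1}e^{-u^2/2}.
\]
The $q^d\geq(4\delta)^{-d}$ cubes are independent, which gives the result.
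\end{proof}

\begin{proof}[Proof of Corollary~\ref{corol:level}]
Let $K=K_{1-\alpha,\delta}\geq K_{1/2,\delta}$, which tends to infinity as $\delta\to0$. For small $\delta$, both parts of Theorem~\ref{thm:tail} thus apply at $u=K$. With $\rho=1$ they give $\alpha\leq C\psi(K)$ and $1-\alpha\leq e^{-c\psi(K)}$. Hence $c\alpha\leq\psi(K)\leq C\alpha$. We conclude by applying the theorem with the given $\rho$.
\end{proof}

\subsection{From the grid to the limit process}

We use two results of Wichura \cite{Wic69}. The normalized partial sums of a $d$-dimensional i.i.d.\ centered array with finite variance converge weakly, for the supremum norm, to the Brownian sheet. For any finite independent centered array, the largest absolute partial sum has second moment at most $4^d$ times the total variance.

\begin{proof}[Proof of Proposition~\ref{prop:link}]
Let $\xi_k=\sigma(k/n)\epsilon_k$ and $S_n(t)=n^{-d/2}\sum_{k\leq nt}\xi_k$. Then $S_n$ converges weakly to the continuous process $t\mapsto W(\prod_j(0,t_j])$. Indeed, if $\sigma$ is a step function on a regular grid, $S_n$ is a fixed continuous linear image of the unweighted partial sum process. In general, Riemann integrability provides such step functions $\sigma'$ for which
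\[
  \lim_n n^{-d}\sum_k(\sigma-\sigma')^2(k/n)=\int(\sigma-\sigma')^2
\]
is arbitrarily small. The maximal inequality then controls the effect of replacing $\sigma$ by $\sigma'$, both on $S_n$ and on its limit.

The masses of permitted boxes are bounded away from zero, and $n^{-d}V_I-\nu(R)\to0$ uniformly over grid boxes. Rounding a permitted box outwards to the grid keeps it permitted. Therefore
\begin{equation} \label{eq:weak}
  D_n:=\max_{I\in\cM_n}V_I^{-1/2}\Big|\sum_{k\in I}\xi_k\Big|\Longrightarrow G_\sigma.
\end{equation}
By the portmanteau theorem, this proves (a) when $\widehat V_I=V_I$.

Consider now the empirical $\widehat V_I$. Fix a box $R$ and let $I=\{k:k/n\in R\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the span of the constant vector and of $(\mu_k)_{k\in I}$. Then
\[
  \widehat V_I\geq\sum_{k\in I}\xi_k^2-\|\Pi\xi\|^2,\qquad\E\|\Pi\xi\|^2\leq2\rho^2,
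\]
and $\widehat V_I\leq\sum_{k\in I}\xi_k^2$ when $\mu=0$. By the law of large numbers with bounded weights, $n^{-d}\sum_{k\in I}\xi_k^2\to\nu(R)$ in probability. Next, $\widehat V_I=\min_x\sum_{k\in I}(Y_k-x)^2$ increases with $I$. Every permitted box lies between two boxes of a fixed finite grid, whose masses are as close as we wish if this grid is fine enough. Hence $\min_{I\in\cM_n}\widehat V_I/V_I\geq1-o_P(1)$ uniformly in $\mu$, and $\max_{I\in\cM_n}\widehat V_I/V_I\leq1+o_P(1)$ when $\mu=0$. With \eqref{eq:weak}, this proves (a).

For (b), give the $\mu_k$ independent centered normal priors with variances $t^2\sigma(k/n)^2$. Given $Y$, the vector $\mu$ is distributed as a translate of $(1+t^{-2})^{-1/2}\xi'$, where $\xi'$ is an independent copy of $\xi$. The event in (b) requires the vector $(|I|\mu_I/V_I^{1/2})_{I\in\cM_n}$ to lie in a translate of $[-K,K]^{\cM_n}$ determined by $Y$. By Anderson's inequality \cite{And55}, translating a symmetric convex set does not increase its measure under a centered Gaussian law. The event thus has probability at most $\Pr(D_n\leq K\sqrt{1+t^{-2}})$ on average over the prior, and this bounds the infimum over $\mu$. Let $t\to\infty$, and then use \eqref{eq:weak}.
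\end{proof}

\section{Comparison with dimension one} \label{sec:dimone}

A rod is selected by two adjacent faces, one of which advances while the other retreats. The two ends of a long interval cannot do this, and the dependence on $\rho$ becomes logarithmic.

\begin{thm} \label{thm:dimone}
Let $d=1$.
\begin{enumerate}[(a)]
\item If $\delta=0$, the law of $G_\sigma$ does not depend on $\sigma$. Hence $K^*(0,v,\rho)=K_{1-\alpha,v}$.
\item If $v=0$ and $\delta\in(0,1/2]$, let $N=\log(e\rho)/\delta$. Then $\Pr(G_\sigma\geq u)\leq CNu^3e^{-u^2/2}$ for all $\sigma\in\Sigma_\rho$ and $u\geq1$, and the conclusions of Theorem~\ref{thm:main} hold with this $N$.
\end{enumerate}
\end{thm}

Part (a) is the change of time suggested in \cite{BBN25}. Its proof shows that the law of $G_\sigma$, for $\delta=0$, is also the same for all product profiles $\prod_j\sigma_j(t_j)$ in any given dimension. By Corollary~\ref{corol:compare}(b), this fails for general profiles as soon as $d\geq2$.

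\begin{proof}
For (a), the distribution function of the normalized measure $\nu$ maps it to Lebesgue measure, and maps the permitted intervals onto those of length at least $v$.

For (b), consider a class $(Q,\tau)$ whose frame has center $o$. Its intervals all lie in the largest interval around $o$ that has mass at most $\tau$ on each side of $o$. Lemma~\ref{lem:tail} with $M=2$, together with \eqref{eq:classes}, gives the tail bound and hence the upper bound.

For the lower bound, let $\Lambda=\log N$ be large, $m=\lfloor\log\rho/\log(2\Lambda)\rfloor$ and $q=\lfloor1/(2\delta)\rfloor$. Cut $(0,1]$ into $q$ equal blocks. If $m=0$, then $q\geq cN/\log\Lambda$, and we apply Lemma~\ref{lem:max} to the blocks, with $\sigma=1$.

If $m\geq1$, then $cN/\log\Lambda\leq mq\leq N$. Set $\sigma=1$ on the first half of each block. Cut the second half into $m$ equal pieces, and set $\sigma^2=m\Lambda^{2l}$ on piece number $l$. This is at most $(2\Lambda)^{2m}\leq\rho^2$. For a piece $A$, let $R$ run from the start of its block to the end of $A$. Then $R$ is permitted. The masses of the first half and of the successive pieces form a geometric sequence with ratio $\Lambda^2$, so $\nu(R\setminus A)\leq2\nu(A)/\Lambda^2$. Lemma~\ref{lem:max} gives $\max_AX(A)\geq\sqrt{2\Lambda-C\log\Lambda}$ with probability tending to one, and we pass from $A$ to $R$ as in \eqref{eq:background}.
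\end{proof}

\section{Conclusion}

Standardized POSIR intervals extend to independent heteroscedastic noise, but their critical value must change. In the worst case, and up to an additive $o(1)$ as the critical value grows, a ratio $\rho$ between noise levels amounts to dividing the minimal side length by $\log(e\rho)$ on the line, and by $\rho$ in any fixed dimension $d\geq2$. Measuring regions by their share of the variance removes this cost on the line, and leaves an asymptotic factor $\sqrt d$ in dimension $d$.

These results concern the limit $n\to\infty$ at a fixed profile. They do not say how fine the grid must be, and their constants are not meant for numerical use. We also leave open whether the factor $\log^C(e\rho)$ can be removed from Theorem~\ref{thm:tail}(a).

\end{document}
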